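# Exact onset of explosive spin-glass transitions in curved neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Curving the statistical manifold of an associative memory ties its effective temperature to its energy, and this feedback can make a continuous phase transition explosive. For extensive disorder, the effect was predicted under the assumption of replica symmetry, which fails in the spin-glass phase. Here we determine its onset rigorously, for all curvatures at which the model is non-singular. In an unbiased Hebbian network of load $\alpha$, the equilibrium energy jumps at some temperature if and only if the curvature is below $-2/(1+2\sqrt\alpha)$. This holds for binary patterns at every $\alpha\ge0.14$ and for Gaussian patterns at every $\alpha>0$. For the zero-field Sherrington–Kirkpatrick model the threshold is $-1$. The main step is a sharp inequality: without curvature, the specific heat of these models never exceeds $1/2$. We also prove that for $\alpha\ge0.14$ the saddle-point equations have no retrieval solution, whatever the temperature, the curvature and the level of replica symmetry breaking.

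## Introduction

Interactions among three or more units can replace a gradual onset of order by an abrupt one, accompanied by hysteresis [1,2]. Aguilera, Morales, Rosas and Shimazaki [3] obtained such explosive transitions in associative memories [4] by deforming the Boltzmann distribution with a single curvature parameter. Using the replica trick, they found that negative curvature enlarges the retrieval phase. They also found that the spin-glass transition of the curved Sherrington–Kirkpatrick (SK) model [5] becomes explosive below curvature $-1$. Other nonlinear functions of a spin-glass energy had been studied in Refs. [6,7].

The calculation in Ref. [3] assumes replica symmetry, which is broken below the glass temperature. The undeformed models have since become much better understood. Camilli, Contucci and Mingione announced a formula for the free energy of the Hopfield model with Gaussian patterns [8]. Ali, Boursier, Chen, Ho, Issa and Mourrat proved a formula for both Gaussian and binary patterns [9]. Lopatto proved full replica symmetry breaking in the SK model [10].

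These results do not locate the explosive threshold. A jump can originate at any temperature at which the energy responds strongly enough to cooling. An expansion at the glass transition therefore cannot exclude one. What is needed is a bound on the second derivative of the free energy throughout the glass phase, where the order parameter has no explicit form.

Here we prove such a bound with the optimal constant. We consider unbiased Hebbian networks with binary patterns at load $\alpha\ge0.14$ or Gaussian patterns at any load, together with the zero-field SK model. Our contributions are (i) the exact curvature at which these models become explosive, with exponentially slow mixing in a temperature window beyond it, (ii) the bound $1/2$ on their specific heat, and (iii) a ceiling of $0.14$ on the load of any retrieval solution, uniform in temperature and curvature.

## Results

### Curved networks with extensive disorder

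Consider $N$ neurons $\boldsymbol x\in\{-1,1\}^N$ with energy $E(\boldsymbol x)=-N^{-1}\sum_{i<j}J_{ij}x_ix_j$, and put $U=-E/N$. The curved network at inverse temperature $\beta>0$ is

$$
p_\gamma(\boldsymbol x)=e^{-\varphi_\gamma}\,[1+\gamma U(\boldsymbol x)]_+^{N\beta/\gamma},\tag{1}
$$

where $\varphi_\gamma$ is the normalising potential. Our $\gamma$ is the rescaled curvature called $\gamma'$ in Ref. [3], and $\gamma=0$ denotes the Boltzmann distribution. We treat three families of couplings, each built from independent random variables.

- **(B)** $J_{ij}=\sum_{a\le M}\xi_i^a\xi_j^a$, with uniform signs $\xi_i^a$ and $M/N\to\alpha\ge0.14$.
- **(G)** The same Hebbian rule, with standard Gaussian $\xi_i^a$ and $M/N\to\alpha>0$.
- **(SK)** $J_{ij}=\sqrt N\,g_{ij}$, with standard Gaussian $g_{ij}$.

All limits as $N\to\infty$ are in probability over the couplings. At inverse temperature $b$, the flat model has limiting log-partition function and mean value of $U$ given by

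$$
F(b)=\lim_{N\to\infty}\frac1N\ln\sum_{\boldsymbol x}e^{NbU(\boldsymbol x)},\qquad u(b)=F'(b).\tag{2}
$$

Differentiability is part of Theorem 2 below. The maximum of $U$ converges to $u_\infty=\lim_{b\to\infty}u(b)$. We call $\gamma$ *admissible* if $1+\gamma u_\infty>0$. For other curvatures, the pole of the weight in (1) reaches the range of the energy.

The exponential weight of the configurations with $U\approx u\in[0,u_\infty]$ is (Supplementary Note 6)

$$
\Psi_\beta(u)=S(u)+\frac\beta\gamma\ln(1+\gamma u),\qquad S(u)=\inf_{b\ge0}\{F(b)-bu\}.\tag{3}
$$

Its stationarity condition determines the effective inverse temperature $b$, called $\beta'$ in Ref. [3]:

$$
\beta=B(b):=b\,\bigl(1+\gamma u(b)\bigr).\tag{4}
$$

### Exact threshold for explosive transitions

The flat model is paramagnetic for $b\le b_g$, and $u(b)$ is explicit there. The table collects the constants that we need. Its last two rows are used only for $\gamma<\gamma_c$, in which case $u_s<u_g$.

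| | (B) and (G) | (SK) |
|---|---|---|
| $b_g$ | $1/(1+\sqrt\alpha)$ | $1$ |
| $u(b)$ for $b\le b_g$ | $\alpha b/(2-2b)$ | $b/2$ |
| $u_g=u(b_g)$ | $\sqrt\alpha/2$ | $1/2$ |
| $\gamma_c$ | $-2/(1+2\sqrt\alpha)$ | $-1$ |
| $u_s$ | $\frac\alpha2\bigl(\sqrt{1+2/(\alpha\lvert\gamma\rvert)}-1\bigr)$ | $1/(2\lvert\gamma\rvert)$ |
| $\beta_+$ | $\bigl(\sqrt{1+\alpha\lvert\gamma\rvert/2}-\sqrt{\alpha\lvert\gamma\rvert/2}\bigr)^2$ | $1/(2\lvert\gamma\rvert)$ |

**Theorem 1 (explosive threshold).** *In each of the families (B), (G) and (SK), all $\gamma\ge\gamma_c$ are admissible, as is a nonempty interval below $\gamma_c$. Let $\gamma$ be admissible.*

*(a) If $\gamma\ge\gamma_c$, then (4) has exactly one solution $b(\beta)$ for every $\beta>0$, and this solution is continuous in $\beta$. The function $\Psi_\beta$ increases strictly up to $u(b(\beta))$ and decreases strictly afterwards. Under $p_\gamma$, $U$ converges in probability to $u(b(\beta))$.*

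*(b) If $\gamma<\gamma_c$, there are numbers $0<\beta_-<\beta_*<\beta_+$, with $\beta_-\le b_g(1+\gamma u_g)$, such that the following holds. With probability tending to one under $p_\gamma$,*

$$
U\le u_s+o(1)\quad\text{if }\beta<\beta_*,\qquad U\ge u_g-o(1)\quad\text{if }\beta>\beta_*.
$$

*For each $\beta\in(\beta_-,\beta_+)$ there is $c>0$ such that, with probability tending to one, the Glauber dynamics for $p_\gamma$ has mixing time at least $e^{cN}$.*

For $\gamma\ge\gamma_c$, the network therefore enters the glass phase continuously at $\beta=b_g(1+\gamma u_g)$, and its energy has no jump at any lower temperature. For $\gamma<\gamma_c$, it passes from the paramagnet to the glass with a jump of at least $u_g-u_s$ in the energy per neuron.

### A sharp bound on the specific heat

The threshold follows from a property of the flat models.

**Theorem 2 (specific heat).** *In each of the families (B), (G) and (SK), $F$ is continuously differentiable, and for all $0<b_1<b_2$,*

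$$
0\le u(b_2)-u(b_1)<\frac12\Bigl(\frac1{b_1}-\frac1{b_2}\Bigr).\tag{5}
$$

*In particular, the specific heat $b^2u'(b)$ is at most $1/2$ wherever it exists. It tends to $1/2$ as $b\uparrow b_g$.*

To see how this determines $\gamma_c$, note that $B'=1+\gamma(bu)'$ almost everywhere. On $(0,b_g)$ the explicit function $(bu)'$ increases strictly to $u_g+1/(2b_g)$. For almost every $b>b_g$, two applications of (5) give

$$
(bu)'\le u(b)+\frac1{2b}<u_g+\frac1{2b_g}=-\frac1{\gamma_c}.\tag{6}
$$

The feedback between energy and effective temperature is thus strongest at the glass transition. Hence $B$ is strictly increasing exactly when $\gamma\ge\gamma_c$.

To prove Theorem 2, we turn the optimal order parameter at one temperature into a trial order parameter at a slightly lower one. We rescale it in the manner suggested by Parisi and Toulouse [11], and we displace its largest atom. Marginal stability at that atom (Supplementary Note 3) reduces the second-order cost to moments of a single local field. An elementary inequality controls these moments whatever the distribution of the field (Supplementary Note 4). Supplementary Note 5 combines the two ingredients.

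### A ceiling on memory capacity

In Ref. [3], the retrieval phases are defined by solutions of the saddle-point equations with nonzero pattern overlap. Curvature enters these equations only through $b$. Equations (S1.7) below give their form for an arbitrary distribution of replica overlaps.

**Theorem 3 (retrieval solutions).** *If $\alpha\ge0.14$, equations (S1.7) have no solution with nonzero pattern overlap at any $b>0$. At these loads, binary and Gaussian patterns have the same $F(b)$ for every $b>0$.*

The proof is in Supplementary Note 2. Negative curvature may enlarge the retrieval phase at a given temperature, but no curvature extends it to load $0.14$. This ceiling is within $2\%$ of the classical zero-temperature value $0.1379$ [12].

### Comparison with earlier results

For the SK model, Ref. [3] obtained the value $-1$ from the slope of the replica-symmetric solution at the glass transition. Theorem 1 proves that it is the threshold of the actual model over all temperatures. To our knowledge, the Hebbian threshold $-2/(1+2\sqrt\alpha)$ and the inequality (5) are new. The low-temperature thermodynamics of the SK model had been computed through series expansions and numerical integration [13].

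Ali et al. [9] proved that the binary and Gaussian free energies agree for $b\le1$, and that they differ at low temperature when $\alpha<(\pi-2)^2/(8\pi)\approx0.052$. Theorem 3 gives agreement at all temperatures when $\alpha\ge0.14$. Numerical estimates of the capacity with finitely many steps of symmetry breaking were first $0.144$ [14] and later about $0.1382$ [15]. Our bound covers any number of steps, including infinitely many, at every positive temperature.

## Discussion

For the three families considered here, the curvature needed for an explosive transition can be read off from the paramagnetic phase. The glass phase has a complicated order parameter, but its specific heat never exceeds the value at its boundary.

The results have three limitations. First, for binary patterns with $\alpha<0.14$, our proofs of Theorems 1 and 2 apply only at loads where the binary and Gaussian free energies agree at all temperatures. Replica-symmetric theory suggests agreement down to $\alpha\approx0.05$ [12], but we have not proved this. Second, Theorem 1(a) excludes barriers in the energy profile, but does not imply fast mixing inside the glass. Third, Theorem 3 concerns thermodynamic retrieval states, and does not address the trapping of zero-temperature dynamics near a pattern.

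---

# Supplementary Information

## Supplementary Note 1: The Parisi formula and its optimality conditions

Let $t>0$, and let $\mu$ be a probability measure on $[0,t)$ whose support has a largest point $p<t$. Put $\zeta(s)=\mu([0,s])$ and $\lambda(s)=\int_s^t\zeta$. Let $\Phi$ solve

$$
\partial_s\Phi+\tfrac12\bigl(\Phi_{yy}+\zeta(s)\Phi_y^2\bigr)=0,\qquad\Phi(t,y)=\ln2\cosh y.\tag{S1.1}
$$

For $s\ge p$ we have $\lambda(s)=t-s$ and $\Phi(s,y)=\ln2\cosh y+(t-s)/2$. Define

$$
\mathcal P(t,h,\mu)=\Phi(0,h)+\frac\alpha2\Bigl[\int_0^p\frac{ds}{\lambda(s)}+\ln(t-p)\Bigr],\qquad W(t,h)=\inf_\mu\mathcal P(t,h,\mu).
$$

The bracket is unchanged if $p$ is replaced by a larger number below $t$.

We use the following result of Ali et al. [9, Theorems 1.1 and 1.3, Proposition 1.2]. For binary patterns and all $\alpha,b>0$,

$$
F(b)=\sup_{t>0,\ h\in\mathbb R}\Bigl\{W(t,h)-\frac{t+h^2}{2b}\Bigr\}+\frac\alpha2\bigl(1-b-\ln(\alpha b)\bigr).\tag{S1.2}
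$$

For Gaussian patterns the same formula holds with $h=0$. Both suprema are attained. The functional $\mathcal P$ is strictly convex in $\mu$ and has a unique minimiser, which is supported in $[0,t^2/(t+\alpha)]$.

In the notation of Ref. [9], $t=\alpha br^2$ and the overlap variable is $s/t$. We have added $\ln2$ and subtracted the diagonal term $\alpha b/2$. For binary patterns the convergence is almost sure. For Gaussian patterns it is stated in expectation, and the Gaussian Poincaré inequality gives variance $O(1/N)$.

We also use standard properties of (S1.1) [16,17]. The solution is even in $y$. Its $y$-derivatives of positive order are bounded and continuous, also as functions of $\mu$, and $0<\Phi_{yy}\le1$. Write $m=\Phi_y$ and $\chi=\Phi_{yy}$. Let $m_s,\chi_s$ be their values along

$$
dY_s=\zeta(s)\,m(s,Y_s)\,ds+d\mathsf B_s,\qquad Y_0=h,
$$

where $\mathsf B$ is a Brownian motion. Then

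$$
dm_s=\chi_s\,d\mathsf B_s,\qquad d\chi_s=-\zeta(s)\chi_s^2\,ds+\Phi_{yyy}\,d\mathsf B_s.\tag{S1.3}
$$

Set $K(s)=\mathbb E\chi_s^2$ and $G(s)=\mathbb Em_s^2-\alpha\int_0^s\lambda^{-2}$. By (S1.3),

$$
G'=K-\alpha\lambda^{-2},\qquad K'=\mathbb E\bigl[\Phi_{yyy}^2-2\zeta\chi^3\bigr]\quad\text{a.e.}\tag{S1.4}
$$

The derivative of $\mathcal P$ along the segment from $\mu$ to $\tilde\mu$ is $\frac12\int(\tilde\zeta-\zeta)G$. The minimiser is therefore supported on the maximum points of $s\mapsto\int_0^sG$. Since $G(0)\ge0$, this gives

$$
G=0\quad\text{and}\quad G'\le0\qquad\text{on }\operatorname{supp}\mu,\tag{S1.5}
$$

including at $s=0$ when that point is in the support.

After rescaling time to $[0,1]$, the minimisers for $(t,h)$ in a compact set lie in a common compact set of measures. On that set the partial derivatives of $\mathcal P$ in $t$ and $h$ are jointly continuous. Uniqueness and the envelope theorem imply that $W$ is $C^1$. Its derivatives can be computed by holding the minimiser fixed. Using $G(p)=0$ and $\chi_p=1-m_p^2$, we get

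$$
\partial_hW=\Phi_y(0,h),\qquad 2\partial_tW=1-\alpha\int_0^p\lambda^{-2}+\frac\alpha{\lambda(p)}=\mathbb E\chi_p+\frac\alpha{\lambda(p)}.\tag{S1.6}
$$

Every optimiser in (S1.2) thus satisfies the *saddle-point equations*

$$
G=0\ \text{ on }\operatorname{supp}\mu,\qquad\frac1b=\mathbb E\chi_p+\frac\alpha{\lambda(p)},\qquad\frac hb=\Phi_y(0,h).\tag{S1.7}
$$

The pattern overlap is $h/b$. For $\mu=\delta_p$ and $q=\mathbb Em_p^2$, the first two equations give $p=\alpha b^2q/(1-b(1-q))^2$. We then recover the replica-symmetric equations of Refs. [3,12], on the domain $b(1-q)<1$ where their potential is defined.

Finally, take $h=0$ and $\mu=\delta_0$. If $t\le\sqrt\alpha$, then $G'\le0$ and $G\le0$, so $\delta_0$ is the minimiser by convexity. Hence

$$
2\partial_tW(t,0)=1+\alpha/t\qquad(t\le\sqrt\alpha).\tag{S1.8}
$$

If $t>\sqrt\alpha$, then $\delta_0$ has $G'(0)>0$. By (S1.5), the minimiser has $p>0$.

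## Supplementary Note 2: Absence of retrieval solutions at high load

Let $Z$ be a standard Gaussian variable, with density $\mathsf n$.

### A Gaussian inequality for monotone responses

**Lemma 1.** *If $a>0$ and $f$ is odd, bounded and nondecreasing, then*

$$
\mathbb E\bigl[f(a+Z)(a^{-1}-Z)\bigr]\le0.374\,\mathbb E|f(a+Z)|.
$$

*Proof.* Put $c=0.374$ and $X=|a+Z|$. Given $X$, the sign of $a+Z$ has mean $\tanh(aX)$. The left side therefore equals $\mathbb E[f(X)g(X)]$, where

$$
g(y)=(a+a^{-1})\tanh(ay)-y.
$$

Since $f$ is nonnegative and nondecreasing on $[0,\infty)$, it suffices to show that $\mathcal T(y)=\mathbb E[(g(X)-c)\mathbf 1_{X>y}]\le0$ for all $y\ge0$.

The function $g$ is concave on $[0,\infty)$, vanishes at $0$, and is largest at $\operatorname{arsinh}(a)/a\le1$. If $g\le c$ everywhere, we are done. Otherwise let $y_1\le1$ be the first solution of $g=c$. Then $\mathcal T$ increases up to $y_1$, next decreases, and finally increases to $0$. It suffices to prove $\mathcal T(y_1)\le0$.

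Concavity gives $\int_0^{y_1}(c-g)\le cy_1/2$. The density of $X$ is at most $2\mathsf n(a)e^{(a^2-1)y^2/2}$. Hence $\mathcal T(y_1)\le c_0(a)+c_1(a)-c$, where

$$
c_0(a)=\mathbb Eg(X)=\frac{\operatorname{erf}(a/\sqrt2)}a-2\mathsf n(a),\qquad c_1(a)=c\,y_1\,\mathsf n(a)\,e^{(a^2-1)_+y_1^2/2}.
$$

We have $ac_0'=2a^2\mathsf n-c_0$ and $(a^2c_0')'=2a^2(2-a^2)\mathsf n$. Thus $c_0$ increases up to a single maximum point $a_*$, at which $c_0=2a^2\mathsf n$. At $a=2.137$,

$$
c_0<0.3714<2a^2\mathsf n<0.3715.
$$

It follows that $a_*>2.137$. Since $a^2\mathsf n$ decreases beyond $\sqrt2$, we also get $\max c_0<0.3715$.

For $a\le1$ we have $c_1\le c\,\mathsf n(0)$. For $a\ge1$, the inequality $\tanh r\ge r-r^3/3$ gives

$$
g(0.45/a^2)\ge0.45-\tfrac23(0.45)^3>c.
$$

Therefore $y_1\le0.45/a^2$ and $c_1(a)\le0.173\,\mathsf n(a)/a^2$. This last bound is decreasing in $a$. Evaluation at the endpoints now gives the following upper bounds.

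| Range of $a$ | $(0,1]$ | $[1,1.4]$ | $[1.4,1.8]$ | $[1.8,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| $c_0$ | 0.1988 | 0.2995 | 0.3578 | 0.3693 | 0.3715 |
| $c_1$ | 0.1493 | 0.0419 | 0.0133 | 0.0043 | 0.0024 |

Each column sums to less than $0.374$. ∎

### Proof of Theorem 3

Suppose that (S1.7) holds with $h\ne0$. By symmetry we may take $h>0$. Then $G(0)>0$, so $p_0=\min\operatorname{supp}\mu$ is positive.

By (S1.3) and (S1.4), the derivative of $\mathbb E\chi_s+\alpha/\lambda(s)$ is $-\zeta G'$. Its integral over $[p_0,p]$ vanishes, by integration by parts and because $G=0$ on the support. Therefore

$$
\frac1b=\mathbb E\chi_{p_0}+\frac\alpha{\lambda(p_0)}.\tag{S2.1}
$$

Set $a=h/\sqrt{p_0}$ and $f(y)=\Phi_y(p_0,\sqrt{p_0}\,y)$. The process $Y$ has no drift before $p_0$, so

$$
\frac hb=\mathbb Ef(a+Z),\qquad\mathbb E\chi_{p_0}=\frac{\mathbb E[Zf(a+Z)]}{\sqrt{p_0}},\qquad\mathbb Ef(a+Z)^2=\frac{\alpha p_0}{\lambda(p_0)^2}.
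$$

The last identity is $G(p_0)=0$. Substituting into (S2.1), we find

$$
\sqrt\alpha\,\bigl(\mathbb Ef(a+Z)^2\bigr)^{1/2}=\mathbb E\bigl[f(a+Z)(a^{-1}-Z)\bigr].
$$

Lemma 1 gives $\alpha\le0.374^2<0.14$. For $\alpha\ge0.14$, every maximiser in (S1.2) consequently has $h=0$, and the binary and Gaussian formulas coincide. ∎

## Supplementary Note 3: Marginal stability at the largest overlap

**Lemma 2.** *Let $h=0$ and $t>\sqrt\alpha$, and let $\mu$ minimise $\mathcal P$. Put $\kappa=\zeta(p-)$. Then $K(p)=\alpha/\lambda(p)^2$ and $0<\kappa\le2/3$.*

The proof adapts Lopatto's arguments for the SK model [10]. There $K$ is compared with a constant. Here it must be compared with $\alpha/\lambda^2$, which requires the stronger conclusion (S3.3) below.

### Shape inequalities

Fix $s>0$ with $\zeta(s)>0$. Write the density of $Y_s$ as $e^{\zeta(s)\Phi-V}$, so that $V$ is even, and set

$$
z=-\frac{\chi_y}{2\chi},\qquad Q=z_y-\zeta\chi,\qquad H=z^2+\zeta\chi-2Q.
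$$

Propositions 3.1 and 4.1 of Ref. [10] apply to an arbitrary measure $\mu$. They state that $z$, $Q$ and $H_y$ are bounded and that, for $y\ge0$,

$$
z\ge\zeta m,\qquad Q\ge0,\qquad H_y\ge0,\qquad V_{yy}\ge1/s,\qquad V_{yyy}\le0.\tag{S3.1}
$$

In particular, the density has Gaussian tails and $V_y$ grows at most linearly. This justifies the differentiations and integrations by parts below.

### A differential inequality on gaps

Consider an open time interval on which $\zeta$ is a positive constant. Let $\nu$ be the law of $Y_s$ reweighted by $\chi^2/K$. Define

$$
\phi=2z^2-\zeta\chi,\qquad L=V_y+z-\zeta m,
$$

$$
\Lambda=L^2-V_{yy}+z^2+\zeta\chi,\qquad\psi=z(z+L)-Q.
$$

By (S1.4), $\theta:=\nu[\phi]$ equals $K'/(2K)$. We recall the derivation of Lopatto's covariance identity [10, Eq. (1.15)], which does not use optimality of $\mu$.

Take $m$ as the spatial coordinate. At fixed $m$, (S1.3) gives $\partial_s\chi=Q\chi$. Since $H_y=2zQ-2Q_y$, it follows that $\partial_s\phi=Q\phi+zH_y$.

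The density of $m_s$ multiplied by $\chi^2$ is $\omega=\chi e^{\zeta\Phi-V}$. It satisfies $\partial_s\omega=2Q\omega+\frac12\chi^2\omega_{mm}$ and $\omega_y=-(z+L)\omega$. Hence $\partial_s\ln\omega=\Lambda/2-Q-H$.

Integration by parts gives $\nu[zf_y]=\nu[f(\phi+\psi)]$ for $f=1$ and for $f=H$. Inserting these relations into $\theta'=\nu[\partial_s\phi]+\operatorname{Cov}_\nu(\phi,\partial_s\ln\omega)$ yields

$$
\theta'=\theta\,\nu[Q]+\tfrac12\operatorname{Cov}_\nu(\phi,\Lambda)+\operatorname{Cov}_\nu(H,\psi).\tag{S3.2}
$$

By (S3.1), $z$ and $L$ are nonnegative and nondecreasing for $y\ge0$, with $z_y\ge Q$ and $L_y=V_{yy}+Q$. Also $(z^2+\zeta\chi)_y=2zQ$ and $Q_y\le zQ$. Thus $\phi,\Lambda,H,\psi$ are all nondecreasing functions of $|y|$, and both covariances are nonnegative.

The case $f=1$ above says that $\nu[Q]=\theta+\nu[z(z+L)]>\theta$. Therefore

$$
\theta>0\quad\Longrightarrow\quad\theta'>\theta^2.\tag{S3.3}
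$$

### Proof of Lemma 2

We know that $p>0$. We first show that $p$ is not isolated in the support.

If $\mu=\delta_p$, then (S1.4) makes $G$ strictly convex on $[0,p]$. Since $G(0)=G(p)=0$, we get $G'(p)>0$, contrary to (S1.5).

Suppose next that $(p_1,p)$ is a gap with both endpoints in the support. On it, $\zeta=\kappa>0$. The function $\varrho=\ln(K\lambda^2/\alpha)$ has the sign of $G'$. By (S1.5), it is nonpositive at both endpoints, and $\int_{p_1}^pG'=0$. Its maximum over $[p_1,p]$ is therefore attained at an interior point. At that point $\varrho'=2(\theta-\kappa/\lambda)=0$, so $\theta>0$ and

$$
\varrho''=2(\theta'-\kappa^2/\lambda^2)=2(\theta'-\theta^2)>0
$$

by (S3.3). This is impossible at a maximum.

Thus the support accumulates at $p$ from below, and $\kappa>0$. By Rolle's theorem, zeros of $G'$ also accumulate there. This proves $G'(p)=0$.

By (S1.4), $G''$ has a left limit at $p$. This limit must vanish, since otherwise $G'$ would be strictly monotone just below $p$. Consequently

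$$
\mathbb E\bigl[\chi_p^2(4m_p^2-2\kappa\chi_p)\bigr]=2\alpha\kappa/\lambda(p)^3\ge0.
$$

The density of $Y_p$ is proportional to $e^{-V}\cosh y$, with $V$ even and convex. Integrating the derivative of $\tanh y\,\operatorname{sech}^3y$ against $e^{-V}$ gives $\mathbb E[\chi_p^2(\chi_p-3m_p^2)]\ge0$. The two inequalities imply $\kappa\le2/3$. ∎

## Supplementary Note 4: A moment inequality for the local field

**Lemma 3.** *Let $Y$ be a real random variable with a density. Put*

$$
m=\tanh Y,\qquad\chi=1-m^2,\qquad I=Ym-\ln2\cosh Y,
$$

*and let $v=\mathbb E\chi$, $k=\mathbb E\chi^2$ and $\sigma=1-v^2/k>0$. There is $j>0$ such that*

$$
\mathbb E\bigl[\chi(Y-jm)^2\bigr]+\operatorname{Var}\bigl(I-\tfrac j2m^2\bigr)<\frac\sigma3.
$$

*Proof.* Let $w=m^2$. Then $Y=mA(w)$ and $dI/dw=A(w)/2$, where

$$
A(w)=\int_0^1\frac{dr}{1-wr^2}.
$$

Choose $w_0=1-k/v\in(0,1)$ and $j=A(w_0)$. The variable $\Delta=|w-w_0|/(1-w_0)$ satisfies

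$$
\mathbb E\Delta^2=\mathbb E(1-v\chi/k)^2=\sigma.
$$

Since $1-w_0r^2\ge1-w_0$,

$$
|A(w)-j|\le\Delta A_1(w),\qquad A_1(w)=\int_0^1\frac{r^2\,dr}{1-wr^2}=\sum_{n\ge0}\frac{w^n}{2n+3}.\tag{S4.1}
$$

The Cauchy–Schwarz inequality gives $(1-w)A_1(w)^2\le\sum_{n\ge0}(2n+3)^{-2}=\pi^2/8-1$. Hence

$$
\chi(Y-jm)^2=w(1-w)(A(w)-j)^2\le(\pi^2/8-1)\Delta^2.
$$

Next integrate (S4.1) between $w_0$ and $w$. This shows that $I-jw/2$ differs from its value at $w_0$ by at most

$$
\frac\Delta2\int_0^1A_1=\Delta\sum_{n\ge0}\frac1{(2n+2)(2n+3)}=(1-\ln2)\Delta.
$$

The lemma follows because $\pi^2/8-1+(1-\ln2)^2<0.328<1/3$. ∎

## Supplementary Note 5: The specific heat bound

This note proves Theorem 2. By Theorem 3, it suffices to treat (G) and (SK). Throughout, $h=0$.

### A trial order parameter

Suppose that $p>0$ and $0<\kappa=\zeta(p-)<1$. Write $\lambda=t-p$ when no argument is shown. Take $v,k,\sigma,j$ from Lemma 3 with $Y=Y_p$, and put $q=1-v$. Then

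$$
R:=\mathbb E\bigl[\chi(Y-jm)^2\bigr]+\kappa\operatorname{Var}\bigl(I-\tfrac j2m^2\bigr)<\sigma/3.\tag{S5.1}
$$

For small $\epsilon>0$, set

$$
c=\frac1{1-\epsilon},\qquad d=\frac j{1-\kappa},\qquad\delta=d\epsilon,\qquad\tilde p=c^2(p+\delta).
$$

Define a distribution function by $\tilde\zeta(c^2s)=\min\{\zeta(s),\kappa\}/c$ for $s<p+\delta$, and by $\tilde\zeta=1$ from $\tilde p$ onwards. Let $\tilde\Phi$ be the associated solution of (S1.1), with a terminal time $\tilde t>\tilde p$ to be chosen.

The function $c^{-1}\tilde\Phi(c^2s,cy)$ solves the original equation on $[0,p]$. Its value at $s=p$ is $g(y)+(\tilde t-\tilde p)/(2c)$, where

$$
g(y)=\frac1\kappa\ln\mathbb E\exp\Bigl(\frac\kappa c\ln2\cosh\bigl(c(y+\sqrt\delta Z)\bigr)\Bigr).
$$

Let $f$ be the difference between this rescaled solution and $\Phi$. By Itô's formula, $e^{\kappa f(s,Y_s)}$ has drift $\frac\kappa2(\kappa-\zeta)f_y^2e^{\kappa f}$, which is nonnegative on $[0,p)$. Therefore

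$$
c^{-1}\tilde\Phi(0,0)-\Phi(0,0)\le\mathcal I(\epsilon)+\frac{\tilde t-\tilde p}{2c}-\frac\lambda2,\qquad\mathcal I(\epsilon)=\frac1\kappa\ln\mathbb E\,e^{\kappa(g(Y)-\ln2\cosh Y)}.\tag{S5.2}
$$

Regard $\epsilon$ and $\delta\ge0$ temporarily as independent. The derivatives of $g$ of positive order in these parameters are bounded uniformly in $y$, and $g_\delta=\frac12(g_{yy}+\kappa g_y^2)$. At $\epsilon=\delta=0$,

$$
g_\epsilon=I,\qquad g_\delta=\tfrac12\bigl(1-(1-\kappa)m^2\bigr),\qquad g_{\epsilon\epsilon}=y^2\chi,
$$

$$
g_{\epsilon\delta}=\tfrac12\chi-(1-\kappa)ym\chi,\qquad g_{\delta\delta}=(1-\kappa)^2m^2\chi-\tfrac12(1-\kappa)\chi^2.
$$

Along $\delta=d\epsilon$ this gives

$$
\mathcal I'(0)=\mathbb EI+\frac d2(v+\kappa q),\qquad\mathcal I''(0)=R+dv-\frac12(1-\kappa)kd^2.\tag{S5.3}
$$

The same construction with $j=d=0$ is valid for both signs of $\epsilon$, because $\kappa<1$. We use this to match first-order terms.

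### Hebbian networks

Write $W(t)=W(t,0)$ and $T(t)=2W'(t)$, and fix $t>\sqrt\alpha$. Lemma 2, (S1.5) and (S1.6) give

$$
k=\frac\alpha{\lambda^2},\qquad T=v+\frac\alpha\lambda,\qquad q=\alpha\int_0^p\frac{ds}{\lambda(s)^2}\le kp.\tag{S5.4}
$$

Since $0\le\chi\le1$, we have $\operatorname{Var}\chi\le vq$. Hence

$$
Tp\ge vq/k\ge\sigma>3R.\tag{S5.5}
$$

Choose $\tilde t=\tilde p+c(\lambda-\kappa\delta)$. This makes $\tilde\lambda(c^2s)=c\lambda(s)$ for $s\le p$. Inserting the trial measure into $\mathcal P$ and using (S5.2), we obtain

$$
(1-\epsilon)W(\tilde t)-W(t)\le\mathcal I(\epsilon)+\mathcal C(\epsilon),\tag{S5.6}
$$

where

$$
\mathcal C(\epsilon)=-\frac{\kappa\delta}2+\frac\alpha2\Bigl[\frac1\kappa\ln\frac\lambda{\lambda-\kappa\delta}+(1-\epsilon)\ln\frac{\lambda-\kappa\delta}{1-\epsilon}-\ln\lambda\Bigr].
$$

At $\epsilon=0$, direct differentiation gives

$$
\tilde t'=2p+\lambda+j,\qquad\tilde t''-2\tilde t'=2(p+d),
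$$

$$
\mathcal C'=-\frac{\kappa d}2+\frac\alpha2\Bigl(\frac j\lambda+1-\ln\lambda\Bigr),\qquad\mathcal C''=\frac12\kappa(1-\kappa)kd^2+\frac{\alpha\kappa d}\lambda-\frac\alpha2.
$$

When $j=0$, (S5.6) holds for both signs of $\epsilon$, so the first derivatives of its two sides agree. Restoring $j$ adds $jT/2$ to each of them. They therefore agree for our choice of $j$ as well.

Define $\rho$ by $W(t+\tau)=W(t)+T\tau/2+\rho(\tau)\tau^2/2$. The coefficient of $\epsilon^2/2$ on the right of (S5.6) is

$$
\mathcal I''(0)+\mathcal C''(0)=R+dT-\frac k2(\lambda+j)^2.
$$

On the left, the terms not involving $\rho$ contribute $T(p+d)$. Thus

$$
(2p+\lambda+j)^2\limsup_{\tau\downarrow0}\rho(\tau)\le-\frac k2(\lambda+j)^2-(Tp-R).
$$

Let $D_+$ denote the lower right Dini derivative. Integration of $T=2W'$ shows that $D_+T\le2\limsup\rho$. Since $Tp>R$, the Cauchy–Schwarz inequality yields

$$
-D_+T\ge\frac{k(\lambda+j)^2+2(Tp-R)}{(\lambda+j+2p)^2}\ge\Bigl(\frac1k+\frac{2p^2}{Tp-R}\Bigr)^{-1}.\tag{S5.7}
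$$

By (S5.5), $2TpR/(Tp-R)\le3R<\sigma$. Using (S5.4) for the final equality, we find

$$
T^2\Bigl(\frac1k+\frac{2p^2}{Tp-R}\Bigr)=\frac{T^2}k+2Tp+\frac{2TpR}{Tp-R}<\frac{T^2}k+2Tp+\sigma=2tT+1-\alpha.
$$

In particular, $2tT+1-\alpha>0$. Combining this display with (S5.7) gives

$$
D_+\bigl[tT^2+(1-\alpha)T\bigr]=T^2+(2tT+1-\alpha)D_+T<0.
$$

A continuous function whose lower right Dini derivative is everywhere negative is strictly decreasing. Hence $T$ and $tT^2+(1-\alpha)T$ decrease strictly on $[\sqrt\alpha,\infty)$. By (S1.8), they also do so on $(0,\sqrt\alpha]$, where the second function equals $t+\alpha/t+1+\alpha$.

The maximiser in the Gaussian version of (S1.2) is therefore the unique solution $t(b)$ of $T(t)=1/b$. It is continuous and strictly increasing in $b$. By the envelope theorem, $F$ is $C^1$ and

$$
2u(b)+\frac1b=tT^2+(1-\alpha)T-\alpha\qquad\text{at }t=t(b).
$$

This quantity is strictly decreasing in $b$, which is the upper bound in (5). The lower bound follows from convexity of $F$. Equation (S1.8) gives the tabulated values of $b_g$ and $u(b)$, and hence $b^2u'\to1/2$ as $b\uparrow b_g$.

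### The Sherrington–Kirkpatrick model

With $t=b^2$, the Parisi formula [18] reads

$$
F(b)=\inf_\mu\Bigl\{\Phi(0,0)-\frac1{2t}\int_0^ts\,\zeta(s)\,ds\Bigr\}.
$$

The function $F$ is $C^1$ [19] and equals $\ln2+b^2/4$ for $b\le1$. For $b>1$, Lopatto [10, Theorem 1.1 and Lemma 2.6] proves that the minimiser has support $[0,p]$ with $0<p<t$, that $0<\kappa<1$, and that $\mathbb Em_s^2=s/t$ on the support. Hence $q=p/t$, $v=\lambda/t$ and $k=1/t$.

Use the same trial measure, now with $\tilde t=c^2t$. Equation (S5.2) gives

$$
(1-\epsilon)F(cb)-F(b)\le\mathcal I(\epsilon)+\frac1{4t}\Bigl[\frac{(\lambda-\delta)^2}{1-\epsilon}-\lambda^2-\kappa\delta(2p+\delta)\Bigr].
$$

By (S5.3), the first derivative of the right side does not depend on $d$. The case $d=0$ shows that it equals the first derivative of the left side. The second derivative of the right side is

$$
R+dv-\tfrac12(1-\kappa)kd^2+\Bigl[\frac{v^2}{2k}-dv+\tfrac12(1-\kappa)kd^2\Bigr]=R+\frac{1-\sigma}2<\frac12.
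$$

The same Dini argument gives $b^2D_+u<1/2$. Thus $2u+1/b$ decreases strictly for $b\ge1$. For $b\le1$ it equals $b+1/b$, which also decreases strictly, and $b^2u'=b^2/2$. This completes the proof of Theorem 2. ∎

## Supplementary Note 6: Phase transitions of the curved network

### The energy profile

The passage from $F$ to (3) is the standard large-deviation argument for generalised ensembles; see Ref. [20]. The function $S$ is finite, concave and upper semicontinuous on $[0,u_\infty]$, so it is continuous there.

Markov's inequality bounds the number of configurations with $U\ge u$ by $e^{N(S(u)+o(1))}$. Since $F$ is differentiable, $U$ concentrates at $u(b)$ under the flat Gibbs measure at each $b>0$. Every neighbourhood of $u(b)$ therefore contains the $U$-values of at least $e^{N(S(u(b))-o(1))}$ configurations, where $S(u(b))=F(b)-bu(b)$. The values $u(b)$ cover $(0,u_\infty)$.

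Splitting into short intervals, we conclude that for each closed interval $\mathcal J\subset[0,u_\infty]$ of positive length,

$$
\frac1N\ln\sum_{\boldsymbol x:\,U(\boldsymbol x)\in\mathcal J}[1+\gamma U(\boldsymbol x)]^{N\beta/\gamma}\longrightarrow\max_{\mathcal J}\Psi_\beta.\tag{S6.1}
$$

On the same scale, configurations with $U<0$ contribute at most $\Psi_\beta(0)$, and those with $U>u_\infty$ contribute at most $\Psi_\beta(u_\infty)$. In particular, $\varphi_\gamma/N\to\max\Psi_\beta$.

By Theorem 2, $u$ is locally Lipschitz. For almost every $b$,

$$
\frac d{db}\Psi_\beta(u(b))=\frac{\beta-B(b)}{1+\gamma u(b)}\,u'(b).\tag{S6.2}
$$

### Proof of Theorem 1

The function $u+1/(2b)$ is strictly decreasing, so $u_\infty<u_g+1/(2b_g)=-1/\gamma_c$. This proves the assertion about admissibility. For admissible $\gamma$, the function $B$ is continuous, vanishes at $0$, is positive elsewhere, and tends to infinity.

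*(a)* For $\gamma\ge0$, $B$ is strictly increasing because $u$ is nonnegative and nondecreasing. For $\gamma_c\le\gamma<0$, equation (6) and the explicit formula on $(0,b_g)$ give $B'>0$ almost everywhere. In both cases $B$ is a homeomorphism of $[0,\infty)$. The shape of $\Psi_\beta$ follows from (S6.2), and the convergence of $U$ follows from (S6.1).

*(b)* Let $\gamma<\gamma_c$. The explicit formula for $u$ shows that $B$ increases strictly on $[0,b_s]$ and decreases strictly on $[b_s,b_g]$, where

$$
b_s=1-\Bigl(1+\frac2{\alpha|\gamma|}\Bigr)^{-1/2}\quad\text{for (B) and (G)},\qquad b_s=\frac1{|\gamma|}\quad\text{for (SK)}.
$$

Here $b_s<b_g$, $u(b_s)=u_s$ and $B(b_s)=\beta_+$. Put $\beta_-=\min_{b\ge b_g}B(b)$. Then $0<\beta_-\le B(b_g)<\beta_+$.

By (S6.2), $\Psi_\beta$ has no local maximum in $(u_s,u_g)$, for any $\beta$. The difference

$$
\max_{[u_g,u_\infty]}\Psi_\beta-\max_{[0,u_s]}\Psi_\beta
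$$

is continuous and strictly increasing in $\beta$, because $\gamma^{-1}\ln(1+\gamma u)$ is strictly increasing in $u$. By (S6.2), it is negative at $\beta_-$ and positive at $\beta_+$. Let $\beta_*$ be its zero. Equation (S6.1) gives the stated bounds on $U$.

Now fix $\beta\in(\beta_-,\beta_+)$ and choose $b_2\ge b_g$ with $B(b_2)<\beta$. Let $b_1$ be the last point of $(b_s,b_2)$ at which $B=\beta$. Since $B(b_2)<B(b_1)$, we must have $u(b_2)>u(b_1)$. Equation (S6.2) then gives $\Psi_\beta(u(b_2))>\Psi_\beta(u(b_1))$. It also shows that $\Psi_\beta$ decreases strictly near $u_s$. The minimum of $\Psi_\beta$ on $[u_s,u(b_2)]$ is thus strictly below both endpoint values. Let $u^\circ$ be a point where it is attained.

By (S6.1), there are $\eta,c>0$ such that, with probability tending to one,

$$
p_\gamma(|U-u^\circ|\le\eta)\le e^{-2cN}\min\bigl\{p_\gamma(U<u^\circ),\ p_\gamma(U\ge u^\circ)\bigr\}.
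$$

With probability tending to one, the coupling matrix has operator norm $O(N)$, so a single spin flip changes $U$ by $O(N^{-1/2})$. Every transition across the level $u^\circ$ therefore starts in the set $\{|U-u^\circ|\le\eta\}$. The bottleneck bound for Markov chains [21] gives a mixing time of at least $e^{2cN}/4\ge e^{cN}$ for large $N$. ∎
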